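# When Does the QoS Class of an Uplink IoT Device Bound Its Peak Age of Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal models of Internet of Things (IoT) uplinks sort devices into quality of service (QoS) classes by their transmission success probability $d$. They then compute the mean peak age of information (AoI) from a Geo/Geo/1 queue with arrival probability $\alpha$. This paper asks what $d$ implies about the peak AoI in the original network of interacting queues, with Bernoulli traffic, first-come first-served buffers and Rayleigh fading. For all system parameters, the Geo/Geo/1 value at a stable device's true success probability is shown to be a lower bound. Under full path-loss inversion and in the limit of small decoding thresholds, a success probability near $d>\alpha$ guarantees a bounded peak AoI if and only if $d^d>\alpha^\alpha$. In this regime, the Geo/Geo/1 value is asymptotically exact for $\alpha\ge 1/e$, uniformly over devices with $d$ bounded away from $\alpha$. For every $\alpha<1/e$, it can be too small by an arbitrarily large factor.

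## I. Introduction

The freshness of the updates sent by an IoT device depends on its location and on the queues of its interferers. Emara, ElSawy and Bauch [1] capture both effects by dividing the devices of a Poisson uplink into QoS classes according to their transmission success probability (TSP). Each class is modeled as a Geo/Geo/1 queue and assigned one peak AoI. A device can measure its TSP by counting acknowledgments, so it is natural to ask how much freshness this number really guarantees.

The existing models settle this question by assumption. Departures are taken to be independent across slots once the class or location is fixed [1]–[4], also when the spatial dependence among interferers is refined [5]. Dominant and favorable systems give rigorous bounds [6], but these involve the TSP of a modified network. For ALOHA with many users of finitely many types, stationary decoupling is established in [7] under global stability of the mean-field dynamics. ALOHA systems can, however, be bistable [8]. In queueing theory, results of Ross type compare a queue in an exogenous environment with its time-averaged version [9]. Here the environment reacts to the queue, and the TSP is an average over busy slots only.

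This work treats the model of [1] without any independence approximation and obtains three results.

- For every stable device and all parameters, the Geo/Geo/1 queue at the true TSP gives a lower bound on the peak AoI, and on every increasing convex cost of the backlog (Theorem 1).
- If each single interferer is weak, the Geo/Geo/1 queue with service probability slightly below $d^\gamma$ gives an upper bound whenever that queue is stable (Theorem 2). The exponent $\gamma$ depends only on $\alpha$ and equals one for $\alpha\ge1/e$. The result covers every layout under full path-loss inversion with a small decoding threshold.
- In the Poisson uplink with full inversion, no class with $d>\alpha\ge d^\gamma$ admits a bound that holds for all small thresholds (Theorem 3).

To the best of our knowledge, neither the lower bound nor this dichotomy has appeared before. Several of the tools are borrowed. Theorem 1 extends a mean-residual-life property of queues with independent increments, which follows from the new-worse-than-used property of geometric compounds (see [10]). The layered systems of Section III iterate the bounding idea of [11]. Their analysis uses Kingman's moment method [12] and a covariance comparison in the style of Newman [13]. Lemma 2 follows the recursive approach to stability of [14], [15].

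We write $\bar v=1-v$, $v^+=\max\{v,0\}$ and $L=\ln(1/\alpha)$. The indicator of an event is $\mathbf 1\{\cdot\}$.

Section II presents the model. Section III analyzes the network-wide interference, and Section IV derives the results for individual devices. Section V gives numerical values, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. PHY layer parameters

The base stations (BSs) $b_i$ form a homogeneous planar Poisson point process. One device $u_i$ is placed uniformly and independently in each Voronoi cell. The path-loss exponent is $\eta>2$, and device $i$ transmits with power $\rho\|u_i-b_i\|^{\eta\epsilon}$, where $\epsilon\in[0,1]$. Rayleigh fading is independent across links and slots. A transmission succeeds when its signal-to-interference ratio exceeds $\theta$. Set $J_{ii}=0$ and

$$J_{ij}=\ln\left(1+\theta\,\frac{\|u_i-b_i\|^{\eta(1-\epsilon)}\|u_j-b_j\|^{\eta\epsilon}}{\|u_j-b_i\|^{\eta}}\right),\qquad j\ne i. \tag{1}$$

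Given the set of active devices, successes are independent, and device $i$ succeeds with probability $\exp(-\sum_{j\text{ active}}J_{ij})$. By the Borel–Cantelli lemma, all but finitely many cells have radius at most $\ln\|b_j\|$. Hence $\sum_jJ_{ij}<\infty$ almost surely (a.s.).

More generally, a *network* is a countable set of devices with couplings $J_{ij}\ge0$, where $J_{ii}=0$ and $\sum_jJ_{ij}<\infty$, and with backgrounds $h_i\ge0$. A background represents noise or permanently active interferers. The uplink has $h_i=0$.

The *coupling strength* is $\nu=\sup_{i,j}J_{ij}$. Each device is served by its nearest BS, so $\nu\le\theta$ when $\epsilon=1$. Unless stated otherwise, probabilities refer to a fixed network.

### B. MAC layer parameters

Packets arrive with probability $\alpha\in(0,1)$ per slot. They wait in an infinite first-come first-served buffer and are retransmitted until they succeed. Let $A_i(t)$ be Bernoulli($\alpha$) and $U_i(t)$ uniform on $(0,1)$, all independent. The activity $B_i$, the interference level $Z_i$ and the end-of-slot backlog $Q_i$ obey

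$$
\begin{aligned}
B_i(t)&=\mathbf 1\{Q_i(t-1)+A_i(t)>0\}, & Z_i(t)&=h_i+\textstyle\sum_jJ_{ij}B_j(t),\\
\phi_i(t)&=e^{-Z_i(t)}, & S_i(t)&=\mathbf 1\{U_i(t)\le\phi_i(t)\},\\
X_i(t)&=A_i(t)-S_i(t), & Q_i(t)&=(Q_i(t-1)+X_i(t))^+ .
\end{aligned}\tag{2}
$$

These equations are monotone in the initial backlogs, in $h$ and in $J$. As in [16], [17], the *steady state* is the increasing limit obtained by starting empty at time $-T$ and letting $T\to\infty$. It is the smallest solution of (2) on $\mathbb Z$, it is stationary and ergodic, and it satisfies

$$Q_i(0)=\sup_{l\ge0}\sum_{t=-l+1}^{0}X_i(t). \tag{3}$$

By ergodicity, $Q_i$ is either a.s. finite or a.s. infinite, and the device is called *stable* or *unstable* accordingly. Let $\beta_i=\mathbb EB_i$.

For a stable device, the supremum in (3) is attained at some $l$, and then $Q_i(-l)=0$. Thus $\beta_i<1$. Moreover, the increment $Q_i(t)-Q_i(t-1)=A_i(t)-B_i(t)S_i(t)$ has mean zero. For an unstable device, $B_i\equiv1$, and (3) forces $\mathbb E\phi_i\le\alpha$. In both cases,

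$$\mathbb E[B_i\phi_i]=\min\{\alpha,\mathbb E\phi_i\}. \tag{4}$$

The TSP is the fraction of attempts that succeed, $d_i=\mathbb E[B_i\phi_i]/\beta_i$. A device is therefore stable if and only if $d_i>\alpha$, and in that case $d_i=\alpha/\beta_i$.

A random variable is called *increasing* if it is nondecreasing in all the $A_j(t)$ and $U_j(t)$. The variables $Q_i,B_i,Z_i,X_i$ and $-\phi_i$ are increasing, both from an empty start and in steady state. We use Harris' inequality: bounded increasing functions of independent variables have nonnegative covariance [18].

### C. Age of Information

The (mean) peak AoI $\Delta_i$ is the mean inter-arrival time plus the mean time a packet spends at the device. We count both the arrival slot and the delivery slot. Little's law gives

$$\Delta_i=\frac1\alpha+1+\frac{\mathbb EQ_i}{\alpha}. \tag{5}$$

In a Geo/Geo/1 queue with service probability $d>\alpha$, the backlog $G_d$ satisfies $\mathbb P\{G_d\ge k\}=R^k$, where $R=\alpha\bar d/(\bar\alpha d)$. Its mean is $\alpha\bar d/(d-\alpha)$, so its peak AoI is

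$$\Gamma(d)=\frac1\alpha+\frac{\bar\alpha}{d-\alpha}. \tag{6}$$

The aim is to compare $\Delta_i$ with $\Gamma(d_i)$.

## III. Macroscopic Large Scale Analysis

### A. Layered bounds on the interference

Suppose that $\nu\le1$. Since $B_j\ge A_j$, and $1-e^{-x}\ge x/2$ on $[0,1]$,

$$\mathbb E\phi_i\le\exp\Big(-\frac\alpha2\Big(h_i+\sum_jJ_{ij}\Big)\Big). \tag{7}$$

Hence every device with $h_i+\sum_jJ_{ij}>C_0:=2L/\alpha$ is unstable. Delete these devices and add their couplings to the backgrounds of the others.

This leaves the steady state of the remaining devices unchanged. Indeed, the reduced network dominates the original one from an empty start, while the original steady state solves the reduced equations. We may therefore assume that

$$\nu\le1,\qquad h_i+\sum_jJ_{ij}\le C_0\quad\text{for all } i. \tag{8}$$

We define a lower ($-$) and an upper ($+$) *layered system*, starting from $B_i^{0,-}=A_i$ and $B_i^{0,+}=1$. Layer $k\ge1$ obeys (2) with the same $A$ and $U$, except that

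$$Z_i^{k,\pm}(t)=h_i+\sum_jJ_{ij}B_j^{k-1,\pm}(t).$$

Each layer has a steady state satisfying (3) and (4), with the same increasing variables as above. Induction on $k$ gives $Z_i^{k,-}\le Z_i\le Z_i^{k,+}$ and $Q_i^{k,-}\le Q_i\le Q_i^{k,+}$. Write $z_i^k=\mathbb EZ_i^k$ and $\beta_i^k=\mathbb EB_i^k$.

**Lemma 1.** *Under (8), the following hold in the steady state of either layered system for each $k\ge1$. The implied constants depend only on $\alpha$ and $k$.*

*(a) $\operatorname{Var}Z_i^k=O(\nu)$.*

*(b) $\beta_i^k=\min\{1,\alpha e^{z_i^k}\}+O(\sqrt\nu)$.*

*(c) If $p=\mathbb E\phi_i^k>\alpha$, then $\mathbb EQ_i^k\le(\alpha\bar p+O(\sqrt\nu))/(p-\alpha)$.*

*Proof:* See Appendix A.

### B. Ordered cliques

An *ordered clique* consists of $n$ devices with $J_{ij}=J>0$ for $i\ne j$ and $0<h_1<\dots<h_n$. It is called stable if all its devices are stable. The strict ordering ensures that the activity of the worst device cannot jump as the backgrounds vary.

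**Lemma 2.** *For ordered cliques with fixed $n$ and $J$, the activity $\beta_n$ is continuous in $(h_1,\dots,h_n)$, and $\mathbb EQ_n$ is lower semicontinuous. If $\beta_n<1$, then the clique is stable, $\mathbb EQ_n<\infty$, and $h_1+(n-1)J<L$.*

*Proof:* See Appendix B.

A large clique can alternate between a lightly loaded phase and a phase in which almost every device is active. Congested phases last very long, so even a small fraction of time spent in them produces a large mean backlog.

**Lemma 3.** *Let $d\in(\alpha,1)$ and $C$ satisfy*

$$\frac{\ln(d/\alpha)}{1-\alpha/d}<C<L. \tag{9}$$

*Consider a sequence of stable ordered cliques with $n\to\infty$, $nJ\to C$ and $\max_i|h_i-h|\to0$ for some $h\ge0$. If $\beta_n\ge\alpha/d$ along the sequence, then $h=L-C$ and $\mathbb EQ_n\to\infty$.*

*Proof:* See Appendix C.

## IV. Microscopic Queueing Theory Analysis

The first result places no restriction on $\theta$, $\epsilon$ or the layout.

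**Theorem 1.** *In any network, every stable device satisfies $\mathbb Ef(Q_i)\ge\mathbb Ef(G_{d_i})$ for all nondecreasing convex $f$. In particular,*

$$\Delta_i\ge\Gamma(d_i).$$

*Proof:* See Appendix D.

Equality holds when all interferers of the device are unstable, since its queue is then Geo/Geo/1. Harris' inequality also gives

$$d_i\le\mathbb E\phi_i, \tag{10}$$

so Theorem 1 implies the Ross-type bound $\Delta_i\ge\Gamma(\mathbb E\phi_i)$.

For the opposite direction, let $d^\star$ be the largest solution of $x^x=\alpha^\alpha$ in $(0,1)$, and set

$$\gamma=d^\star/\alpha,\qquad\text{so that}\qquad (d^\star)^\gamma=\alpha .$$

The function $x^x$ decreases up to $1/e$ and increases afterwards. Thus $\gamma=1$ if $\alpha\ge1/e$, and $\gamma>1$ otherwise. For $d>\alpha$, the conditions $d>d^\star$, $d^\gamma>\alpha$ and $d^d>\alpha^\alpha$ are equivalent.

**Theorem 2.** *For every $\alpha\in(0,1)$ and $\delta>0$, there is $\theta_0>0$ with the following property. In every network with $\nu\le\theta_0$, each device with $d_i^\gamma-\delta>\alpha$ satisfies*

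$$\Gamma(d_i)\le\Delta_i\le\Gamma(d_i^\gamma-\delta).$$

*In particular, this holds in the uplink with $\epsilon=1$ and $\theta\le\theta_0$.*

*Proof:* See Appendix E.

The constant $\theta_0$ does not depend on the number of devices, their positions or $\eta$. Only the individual couplings must be small, and the aggregate interference is unrestricted. For $\alpha\ge1/e$, the two bounds merge as $\delta\to0$.

**Theorem 3.** *Consider the Poisson uplink with $\epsilon=1$, $\eta>2$ and $\alpha<1/e$. Let $d\in(\alpha,d^\star]$, $\delta>0$ and $K<\infty$. For every sufficiently small $\theta$, a.s. a positive fraction of the devices are stable and satisfy*

$$|d_i-d|<\delta\qquad\text{and}\qquad K<\Delta_i<\infty .$$

*Proof:* See Appendix F.

Say that a class $d\in(\alpha,1)$ *guarantees freshness at small thresholds* if there exist $\delta,\theta_0>0$ and $K<\infty$ with the following property. For each $\theta\le\theta_0$, a.s. every device with $|d_i-d|<\delta$ has $\Delta_i\le K$.

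**Corollary 1.** *In the Poisson uplink with $\epsilon=1$, a class $d\in(\alpha,1)$ guarantees freshness at small thresholds if and only if $d^d>\alpha^\alpha$.*

*Proof:* If $d>d^\star$, choose $\delta$ with $x:=(d-\delta)^\gamma-\delta>\alpha$. Theorem 2 then gives $K=\Gamma(x)$. If $d\le d^\star$, then $\alpha<1/e$ and Theorem 3 applies. ∎

## V. Numerical Results

The table lists the critical class for several loads. The first three are the loads used for the per-class comparison in [1].

| $\alpha$ | 0.05 | 0.15 | 0.25 | 0.35 | $\ge1/e$ |
|---|---|---|---|---|---|
| $d^\star$ | 0.836 | 0.642 | 0.5 | 0.386 | $\alpha$ |
| $\gamma$ | 16.7 | 4.28 | 2 | 1.10 | 1 |

Below $1/e$, lighter traffic requires a higher TSP for a guarantee. The reason is that a lighter load allows a larger gap between the usual interference and the interference during congestion.

For example, take $\alpha=0.25$, $\epsilon=1$ and $\theta\to0$. Up to a vanishing error, every device with TSP $0.8$ has a peak AoI between $\Gamma(0.8)\approx5.36$ and $\Gamma(0.64)\approx5.92$ slots. For TSP near $0.45$, the Geo/Geo/1 value is about $7.75$ slots, but the true value can exceed any prescribed number.

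These are worst-case statements. The proofs yield very small values of $\theta_0$, and the configurations behind Theorem 3 are rare. The results therefore do not conflict with the simulations in [1].

## VI. Conclusion

We determined when the QoS class of a device bounds its peak AoI, with the interaction among queues retained. The Geo/Geo/1 value at the true TSP is always a lower bound. Under full path-loss inversion and small decoding thresholds, a class $d>\alpha$ gives an upper bound exactly when $d^d>\alpha^\alpha$. The corresponding boundary at a fixed threshold, or under partial inversion, remains open.

## Appendix A: Proof of Lemma 1

*Step 1: a variance recursion.* Start all layers empty at time $0$. For a process $Y$, define the seminorm

$$v(Y)=\sup_{T\ge1}\Big(\frac1T\operatorname{Var}\sum_{t=1}^TY(t)\Big)^{1/2},$$

and let $v_k=\sup_iv(Z_i^k)$. By Harris' inequality,

$$\operatorname{Var}F\le\operatorname{Var}(F+F')\quad\text{for bounded increasing }F,F'. \tag{11}$$

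Both $-e^{-Z}$ and $Z+e^{-Z}$ increase with $Z\ge0$, so (11) gives $v(\phi_i^k)\le v_k$. Since $\sum_jJ_{ij}^2\le C_0\nu$, we also have $v_1\le\sqrt{C_0\nu}$.

Fix layer $k$ and drop its superscript. Let $\mu=e^{-C_0}$, so that $\phi_j\ge\mu$, and set

$$M_j=(A_j-\alpha)-B_j(S_j-\phi_j).$$

Each $M_j(t)$ has mean zero given the past and second moment at most one. These variables are orthogonal for distinct pairs $(j,t)$. Within one slot, this holds because the arrivals are independent and, given the past and all current arrivals, the terms $B_j(S_j-\phi_j)$ are independent and centered.

Rearranging $Q_j(T)=\sum_{t=1}^T(A_j-B_jS_j)$ gives

$$\sum_{t=1}^T(\alpha+\mu+M_j-\phi_j)=\mu\sum_{t=1}^TB_j+\Big[Q_j(T)-\sum_{t=1}^T(1-B_j)(\phi_j-\mu)\Big].$$

The bracket is increasing, because $1-B_j$ and $\phi_j-\mu$ are nonnegative and decreasing. Multiply by $J_{ij}$, sum over $j$, and apply (11). This yields

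$$\mu\,v(Z_i^{k+1})\le v\Big(\sum_jJ_{ij}M_j\Big)+\sum_jJ_{ij}v(\phi_j)\le\sqrt{C_0\nu}+C_0v_k .$$

Hence $v_k=O(\sqrt\nu)$ for each $k$.

*Step 2: parts (a) and (b).* Let $Y$ be $Z_i^k$ or $X_i^k$, with steady-state autocovariance $c_Y(l)$. From the empty start, $\operatorname{Cov}(Y(t),Y(t+l))$ is nonnegative and converges to $c_Y(l)$ as $t\to\infty$. By Fatou's lemma,

$$\sum_{l\in\mathbb Z}c_Y(l)\le\liminf_{T\to\infty}\frac1T\operatorname{Var}\sum_{t=1}^TY(t). \tag{12}$$

Taking $Y=Z_i^k$ proves (a). Consequently, $\mathbb E|\phi_i^k-e^{-z_i^k}|=O(\sqrt\nu)$. Substituting this into (4) and using $z_i^k\le C_0$ proves (b).

*Step 3: part (c).* Drop the indices and write $X=\alpha+N-\phi$, where $N=(A-\alpha)-(S-\phi)$ is a martingale difference. Let $\sigma^2\le1$ be the steady-state variance of $N$.

Since $J_{ii}=0$, the variables $N(t)$ and $\phi(t)$ are uncorrelated, so $c_X(0)\ge\sigma^2$. For $Y=X$, the right side of (12) is at most $(\sigma+v_k)^2$. Therefore

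$$\kappa:=\sum_{l\ge1}c_X(l)\le v_k+v_k^2/2=O(\sqrt\nu).$$

Now use the steady-state increments to define $q(0)=0$ and $q(t)=(q(t-1)+X(t))^+$. By (3), $q(t)$ increases in distribution to $Q$. The variable

$$\sum_{s=1}^{t-1}X(s)-q(t-1)=\min_{0\le l<t}\sum_{s=1}^lX(s)$$

is increasing. Harris' inequality thus gives $\operatorname{Cov}(q(t-1),X(t))\le\kappa$.

For $g(x)=x(x+1)/2$, we have $g(-1)=g(0)=0$, and hence

$$g(q(t))-g(q(t-1))=q(t-1)X(t)+\mathbf 1\{X(t)=1\}.$$

The left side has nonnegative mean. Since $\mathbb EX=\alpha-p$ and $\mathbb P\{X=1\}=\alpha\bar p$, it follows that

$$(p-\alpha)\,\mathbb Eq(t-1)\le\alpha\bar p+\kappa .$$

Letting $t\to\infty$ proves (c). ∎

## Appendix B: Proof of Lemma 2

If device $n$ is stable, then so is the clique. Otherwise some $i<n$ would be unstable, with $B_i\equiv1$ and $\mathbb E\phi_i\le\alpha$. This would give

$$\alpha=\mathbb E[B_n\phi_n]=e^{h_i-h_n}\mathbb E[B_n\phi_i]<\alpha .$$

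The backlog vector is an irreducible aperiodic Markov chain, so stability is equivalent to its positive recurrence.

Let $\mathcal C_k$ be the ordered clique on devices $1,\dots,k$ with backgrounds $h_i+(n-k)J$. Thus the other devices are treated as always active. We prove by induction on $k$ that, if $\mathcal C_k$ is stable at $h=(h_1,\dots,h_n)$, then:

1. its return time to the empty state has a finite exponential moment;
2. it is stable near $h$, and its stationary law is continuous at $h$.

The chain $\mathcal C_0$ has a single state, so both claims hold for $k=0$.

Let $\mathcal C_k$ be stable. Define an auxiliary system $\mathcal D_k$ in which devices $1,\dots,k-1$ evolve as $\mathcal C_{k-1}$, while device $k$ has success probability

$$\hat\phi=\exp\Big(-h_k-(n-k)J-J\sum_{j<k}B_j\Big).$$

Write $\hat X$ for the increments of device $k$ in $\mathcal D_k$. The system $\mathcal D_k$ dominates $\mathcal C_k$. From a common initial state, the two coincide until queue $k$ empties.

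*Step 1: $\mathcal C_{k-1}$ is stable.* Suppose not. Then its last device is unstable, so in steady state $\mathbb E\hat\phi=e^{h_{k-1}-h_k}\mathbb E\phi_{k-1}<\alpha$. Hence, from an empty start, $\mathbb E\sum_{t=1}^T\hat X(t)>0$ for some $T$.

Resetting $\mathcal C_{k-1}$ to empty every $T$ slots can only decrease $\hat X$, and it makes the blocks independent and identically distributed (i.i.d.). Thus the partial sums of $\hat X$ tend to $+\infty$ a.s. Starting from $(0,\dots,0,x)$ with $x$ large, queue $k$ then never empties with positive probability. This contradicts the recurrence of $\mathcal C_k$.

*Step 2: $\mathbb E\hat\phi>\alpha$.* Split time into cycles at the returns of $\mathcal C_{k-1}$ to the empty state. Let $\tau_\ell$ be the length of cycle $\ell$ and $Y_\ell$ the sum of $\hat X$ over it. These pairs are i.i.d., with $|Y|\le\tau$ and $\mathbb P\{\tau=1,Y=1\}>0$. By induction, $\tau$ has an exponential moment.

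Suppose that $\mathbb EY\ge0$, and let $f(s)=s-\sqrt s$. By convexity, there is $c>0$ such that, for integers $s\ge2$,

$$\mathbb E[f(s+Y);\tau<s]\ge f(s)+cs^{-3/2}-\mathbb E[s+\tau;\tau\ge s].$$

The last term decays exponentially. So the right side is at least $f(s)$ for all $s\ge s_*$, for some integer $s_*\ge2$.

Start from $(0,\dots,0,x)$ with $x>s_*$, and put $s_\ell=x+Y_1+\dots+Y_\ell$. Let $\sigma$ be the first $\ell$ with $\tau_\ell\ge s_{\ell-1}$ or $s_\ell<s_*$. Queue $k$ cannot empty before cycle $\sigma$, so the positive recurrence of $\mathcal C_k$ gives $\mathbb E\sigma<\infty$.

Set $V_\ell=f(s_\ell)$ for $\ell\le\sigma$, except that $V_\sigma=0$ if $\tau_\sigma\ge s_{\sigma-1}$. The stopped process $V$ is a submartingale with $|V_\ell-V_{\ell-1}|\le\tau_\ell$. Optional stopping gives

$$f(x)\le\mathbb EV_\sigma\le f(s_*),$$

which is false. Hence $\mathbb EY<0$, and the renewal-reward theorem gives $\mathbb E\hat\phi>\alpha$.

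*Step 3: claim 1.* Observed at the ends of cycles, queue $k$ of $\mathcal D_k$ is an irreducible Markov chain with $Q'\le\max\{Q+Y,\tau\}$. For small $c>0$,

$$\mathbb E[e^{cQ'}\mid Q]\le\mathbb E[e^{cY}]\,e^{cQ}+\mathbb Ee^{c\tau},\qquad \mathbb Ee^{cY}<1 .$$

An irreducible countable chain with such a geometric drift outside a finite set has return times with exponential moments [19, Ch. 15]. So the number $N$ of cycles needed to return to zero has an exponential tail. Their total duration does too, since for a small constant $c'>0$,

$$\mathbb P\Big\{\sum_{\ell\le N}\tau_\ell>t\Big\}\le\mathbb P\{N>c't\}+\mathbb P\Big\{\sum_{\ell\le c't}\tau_\ell>t\Big\}.$$

By domination, $\mathcal C_k$ is empty at the end of these cycles.

*Step 4: claim 2.* By induction, the stability of $\mathcal C_{k-1}$ and the inequality $\mathbb E\hat\phi>\alpha$ persist near $h$. By (3), $\mathcal D_k$ is stable there, and therefore so is $\mathcal C_k$.

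The stationary laws near $h$ are dominated by the law at a slightly larger background vector, so they are tight. The transition probabilities are continuous in the backgrounds. Every limit point is therefore stationary at $h$, and uniqueness gives continuity. This completes the induction.

*Step 5: conclusion.* If $\beta_n<1$, claim 2 gives the continuity of $\beta_n$. Claim 1 gives $\mathbb EQ_n<\infty$, because the backlog during an excursion is at most the length of that excursion. By Step 1, $\mathcal C_1$ is stable, and Step 2 for $k=1$ reads $h_1+(n-1)J<L$.

Finally, $\beta_n$ and $\mathbb EQ_n$ are increasing limits of finite-time expectations that are continuous in $h$. Both are thus lower semicontinuous. Since $\beta_n\le1$, it is also continuous where it equals one. ∎

## Appendix C: Proof of Lemma 3

Lemma 2 gives $h+C\le L$, so (8) holds for large $n$. Let $m(t)=\frac1n\sum_jB_j(t)$ be the active fraction. Uniformly in the device and the state,

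$$Z_i=h+Cm+o(1).$$

The function $F(x)=xe^{-h-Cx}$ is strictly log-concave, with $F(\alpha)<\alpha\le F(1)$. By (9),

$$F(\alpha/d)\ge\frac{\alpha^2}{d}e^{C(1-\alpha/d)}>\alpha .$$

Hence the smallest root $a$ of $F(x)=\alpha$ lies in $(\alpha,\alpha/d)$, and $F>\alpha$ on $(a,1)$.

*Step 1: only two activity levels survive.* The sequence $a_0=\alpha$, $a_k=\alpha e^{h+Ca_{k-1}}$ increases to $a$. By Lemma 1(b) and induction, $\beta_i^{k,-}\to a_k$ uniformly in $i$. Lemma 1(a) then gives $Z_i^{k+1,-}\to h+Ca_k$ in probability. Since $Z_i\ge Z_i^{k+1,-}$ for every $k$, each subsequential limit law of $m$ is supported on $[a,1]$.

Averaging (4) over the devices gives $\mathbb EF(m)\to\alpha$. Each limit law is therefore supported on $\{a,1\}$. Fix a convergent subsequence, and let $w$ be the limiting mass at $1$.

If $w=0$, then $\phi_n\to\alpha/a$ in probability, and (4) gives $\beta_n\to a<\alpha/d$. This contradicts the hypothesis. Thus $w>0$, which forces $F(1)=\alpha$, that is, $h=L-C$.

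*Step 2: congestion persists.* An idle device stays idle unless a packet arrives. By the law of large numbers for the new arrivals,

$$1-m(t)\ge\bar\alpha\,(1-m(t-1))-o(1)\quad\text{in probability}.$$

Let $H_t=\{m(t)>(1+a)/2\}$. Together with Step 1, this inequality gives $\mathbb P(H_t\setminus H_{t-1})\to0$. The events $H_t$ have equal probabilities. So for each fixed $t$, the probability that $H_t$ and $H_0$ differ tends to zero.

Fix $T$. On $H_0$, outside an event of vanishing probability, we thus have $\phi_n(t)=\alpha+o(1)$ and

$$X_n(t)=\xi(t):=A_n(t)-\mathbf 1\{U_n(t)\le\alpha\},\qquad 1\le t\le T .$$

The $\xi(t)$ are i.i.d., centered, nondegenerate and independent of $H_0$. Since $Q_n(T)\ge(\sum_{t=1}^TX_n(t))^+$,

$$\liminf\mathbb EQ_n\ge w\,\mathbb E\Big(\sum_{t=1}^T\xi(t)\Big)^+ .$$

By the central limit theorem, the right side is unbounded in $T$. Every subsequence therefore has a further subsequence along which $\mathbb EQ_n\to\infty$, which proves the lemma. ∎

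## Appendix D: Proof of Theorem 1

Drop the device index. For $l\ge1$, let $E_l$ be the increasing event

$$E_l=\Big\{\sum_{s=-l+1}^{t}X(s)>0\ \text{ for all } -l<t\le0\Big\}.$$

It occurs exactly when $Q(t)>Q(-l)$ for all $-l<t\le0$.

The queue was empty at some past time and rises by at most one per slot. So for each level $x\in\{0,\dots,Q(0)-1\}$, there is a last time $-l<0$ at which $Q\le x$. At that time $Q(-l)=x$, and $E_l$ occurs. Conversely, every $l$ for which $E_l$ occurs arises in this way from the level $x=Q(-l)$. Counting the levels $x\ge k$ gives

$$(Q(0)-k)^+=\sum_{l\ge1}\mathbf 1\{E_l,\ Q(-l)\ge k\},\qquad k\ge0 .$$

Let $\psi(k)=\mathbb E(Q-k)^+$ and $q=\mathbb EQ$. The case $k=0$ gives $q=\sum_l\mathbb P(E_l)$. If $q=\infty$, there is nothing to prove. Otherwise, Harris' inequality yields, for $k\ge1$,

$$\psi(k)\ge q\,\mathbb P\{Q\ge k\}=q\,(\psi(k-1)-\psi(k)). \tag{13}$$

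With $r=q/(1+q)$, this says $\psi(k)\ge r\psi(k-1)$. Hence $\psi(k)\ge r^{k+1}/(1-r)$ for all $k\ge0$.

Since $\psi(1)=q-\mathbb P\{Q\ge1\}$, the case $k=1$ of (13) also gives $r\ge\mathbb P\{Q\ge1\}$. On the other hand, the identity $\alpha/d=\beta=\alpha+\bar\alpha\,\mathbb P\{Q\ge1\}$ shows that

$$\mathbb P\{Q\ge1\}=\frac{\alpha\bar d}{\bar\alpha d}=R .$$

Therefore

$$\mathbb E(Q-k)^+\ge\frac{R^{k+1}}{1-R}=\mathbb E(G_d-k)^+,\qquad k\ge0 .$$

Every nondecreasing convex function on the nonnegative integers is a constant plus a nonnegative combination of the functions $(x-k)^+$. This proves the first claim, and (5) gives the second. ∎

## Appendix E: Proof of Theorem 2

The device in question has $d_i>\alpha$, so it is stable and survives the reduction to (8). The lower bound is Theorem 1.

Define $\gamma_0=1/\alpha$ and $\gamma_{k+1}=\exp(L(1-1/\gamma_k))$. The underlying map is increasing, and $\gamma_1<\gamma_0$. A number $s$ is a fixed point exactly when $(\alpha s)^{\alpha s}=\alpha^\alpha$. Hence $\gamma_k$ decreases to $\gamma$.

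We claim that, uniformly in $i$,

$$\beta_i^{k,+}\le\gamma_k\beta_i^{k,-}+O(\sqrt\nu),\qquad z_i^{k+1,+}\le\gamma_kz_i^{k+1,-}+O(\sqrt\nu). \tag{14}$$

The first inequality holds for $k=0$. For any $k$ it implies the second, by (8), $h_i\ge0$ and $\gamma_k\ge1$. Next, Lemma 1(b) can be written as $\beta=\alpha e^{\min\{z,L\}}+O(\sqrt\nu)$, and

$$\min\{\gamma_kz,L\}-\min\{z,L\}\le L(1-1/\gamma_k)=\ln\gamma_{k+1}\qquad(z\ge0).$$

So the second inequality for $k$ implies the first for $k+1$. This proves (14).

By (10) and Lemma 1(a),

$$d_i\le\mathbb E\phi_i^{k+1,-}\le e^{-z_i^{k+1,-}}+O(\sqrt\nu).$$

Jensen's inequality and (14) now give

$$p:=\mathbb E\phi_i^{k+1,+}\ge e^{-z_i^{k+1,+}}\ge d_i^{\gamma_k}-O(\sqrt\nu). \tag{15}$$

Choose $k$ so that $y^{\gamma_k}\ge y^\gamma-\delta/4$ for all $y\in[\alpha,1]$. Then choose $\theta_0\le1$ so that, for $\nu\le\theta_0$, the error in (15) is at most $\delta/4$ and the error in Lemma 1(c) for layer $k+1$ is at most $\alpha\delta/2$.

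With $x=d_i^\gamma-\delta>\alpha$, we have $p\ge x+\delta/2$. Hence

$$\mathbb EQ_i\le\mathbb EQ_i^{k+1,+}\le\frac{\alpha\bar p+\alpha\delta/2}{p-\alpha}\le\frac{\alpha\bar x}{x-\alpha}.$$

By (5), $\Delta_i\le\Gamma(x)$. ∎

## Appendix F: Proof of Theorem 3

After moving $d$ slightly and reducing $\delta$, we may assume that $\alpha<d<d^\star$. Then $d\ln d<\alpha\ln\alpha$, which is exactly the condition for the interval in (9) to be nonempty. Fix $C$ in that interval. Put $J=\ln(1+\theta)$ and $n=\lceil C/J\rceil$, with $\theta\le1$ small enough that $n\ge4$.

*Step 1: a limiting layout.* Let $y=(1,0)$. Place BSs $b_1,\dots,b_n$ on the circle of radius $1/n$ about the origin, with $\|b_i-y\|$ strictly decreasing in $i$. Put their devices at the origin. Place $n'$ further distinct BSs on the circle of radius $s\in(0,1/2]$ about $y$, and put their devices at $y$.

Every device lies in the closure of its own Voronoi cell. By (1), all couplings within either group equal $J$.

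Take $n'$ with $(n'-1)J>C_0$. By (7), the second group is unstable and hence always active. The first group is then an ordered clique with

$$h_i(s)=n'\ln\big(1+\theta s^\eta\|b_i-y\|^{-\eta}\big).$$

Increase $n'$ if necessary so that $h_1(1/2)>L$. The concavity of $\ln(1+x)$ gives

$$h_n(s)\le\Big(\frac{n+1}{n-1}\Big)^{\eta}h_1(s). \tag{16}$$

*Step 2: tuning the radius.* At $s=1/2$, we have $\beta_n=1$. Choose $s_0>0$ with $h_n(s_0)\le1/n$. For small $\theta$, the clique at $s_0$ is stable, because $1/n+nJ<L$. Lemma 3 with $h=0\ne L-C$ shows that it has $\beta_n<\alpha/d$ for all small $\theta$.

By Lemma 2, some $s\in(s_0,1/2)$ gives $\beta_n=\alpha/d$. For this $s$, the clique is stable, device $n$ has TSP $d$, $\Delta_n<\infty$, and $h_1<L$.

By (16), $h_n-h_1\to0$ as $\theta\to0$. Every sequence $\theta\to0$ thus has a subsequence to which Lemma 3 applies. It follows that $\Delta_n>K$ for all sufficiently small $\theta$. Fix such a $\theta$ and its radius $s$.

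*Step 3: robustness.* By Lemma 2, there is $\zeta\in(0,h_1)$ such that both cliques with backgrounds $h_i\pm\zeta$ are stable and satisfy $|d_n-d|<\delta$ and $K<\Delta_n<\infty$.

Consider any uplink containing two groups of $n$ and $n'$ devices with the following properties.

1. Each device of the second group has $\sum_jJ_{ij}>C_0$.
2. Whenever the second group is active, $\big|Z_i-h_i-J\sum_{j\le n,\,j\ne i}B_j\big|\le\zeta$ for all $i\le n$.

By (7) and monotonicity, the steady state of the first group lies between those of the two cliques. By (5) and $d_n=\alpha/\beta_n$, device $n$ satisfies the conclusion of the theorem.

*Step 4: positive probability.* Move each of the $n+n'$ devices slightly toward its own BS, which puts it in the interior of its cell. Surround these devices and BSs by small discs. If the moves and the discs are small enough, then for all positions in the discs:

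- each device stays in its own cell;
- property 1 holds;
- the two groups contribute an error of at most $\zeta/2$ in property 2.

With positive probability, the Poisson process has exactly one point in each BS disc and no other point within distance $3$ of the origin. Condition on such a BS configuration. The device discs lie in the corresponding cells, so the $n+n'$ devices fall in their discs with positive probability.

The remaining devices add at most $\sum_j\sum_{i\le n}J_{ij}$ to the error in property 2, where $j$ ranges over those devices. This is an a.s. finite sum of conditionally independent terms, one for each $j$. Each term is arbitrarily small with positive probability, since $u_j$ can be arbitrarily close to $b_j$. Splitting the sum into a finite head and a small tail shows that it is below $\zeta/2$ with positive probability. Because $\epsilon=1$, this event is conditionally independent of the positions of the first $n+n'$ devices.

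Thus, with positive probability, the unit disc contains a device with the required properties. Such devices form a stationary point process of positive intensity. By spatial ergodicity, they a.s. make up a positive fraction of all devices. ∎
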